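# Risk-Sensitive Optimal Execution with a Limited Number of Schedule Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Moallemi and Maglaras (2022) computed the least conditional value-at-risk (CVaR) at which a position can be liquidated in the infinite-horizon Almgren–Chriss model. Their policy reacts to the price continuously, and its advantage over the best static schedule is unbounded as the CVaR level $q$ tends to one (risk neutrality). In the same model, we determine how much of this advantage is available to a trader who may use at most $n$ pre-committed schedules on every price path.

The answer depends on how revisions are timed. Let $\ell=\log\frac1{1-q}$. If the time of each revision is fixed when the previous one is made, the least CVaR is
$$(1+o(1))\big(1-e^{-3n/(2\ell)}\big)^{-1/3}$$
times the unrestricted optimum as $q\to1$, uniformly in $n$. If revisions may occur at arbitrary stopping times, the factor is asymptotic to $(2\ell_n/3)^{1/3}$ as $\ell_n\to\infty$, where $\ell_n$ is the $n$-fold iterated logarithm of $1/(1-q)$. For $q$ bounded away from zero and small $\delta$, the number of schedules needed to come within a factor $1+\delta$ of the optimum is $\Theta(1/\delta+\ell\log(1/\delta))$ in the first case and $\Theta(1/\delta+\log^*\frac1{1-q})$ in the second.

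The sharp constants come from a reduction to the problem of keeping a martingale positive at least cost. The dependence on $\delta$ comes from a quadratic bound on the regret of an arbitrary policy.

## 1. Introduction

A trader who unwinds a large position must balance market impact against price risk. The solution of Almgren and Chriss (2000) is a schedule chosen before trading starts. Under many risk criteria the trader does better by responding to gains and losses as they occur. A common way to do so is to follow a schedule for a while and then replace it. This raises the question of how many replacements are needed, and when they should be made.

Almgren and Lorenz (2007) showed that a single update improves the mean-variance trade-off, and Lorenz and Almgren (2011) computed multi-period policies numerically. Schied and Schöneborn (2009) characterized continuously adaptive policies for expected utility. Brigo and Piat (2016) and Bellani et al. (2018) compared static with fully adaptive policies in several other models.

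The closest work is that of Min, Moallemi and Maglaras (2022), henceforth MMM. They minimize the CVaR of the implementation shortfall, the average cost over the worst $q$-fraction of outcomes, and find the optimal value in closed form. They show that the ratio of the static optimum to the adaptive optimum diverges as $q\to1$, and argue that this is the most relevant regime in practice. They mention periodic re-solving as a common heuristic, and regard an analytic solution in discrete time as unlikely. They do not study what a limited number of revisions can achieve.

A separate literature compares time-triggered with event-triggered control. Åström and Bernhardsson (2002) found that event triggering reduces a quadratic cost by a constant factor. Rabi, Moustakides and Baras (2012) found a constant-factor gain in estimating a Brownian motion under a hard limit on the number of samples, which is the kind of budget used here. Iterated-logarithm trade-offs for rounds of adaptivity are known in learning theory (Agarwal et al., 2017). We know of no earlier lower bound of either kind for CVaR execution.

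**This paper.** We keep the model of MMM and allow the trader at most $n$ schedules. A *review policy* fixes the expiry time of each schedule when it adopts that schedule. This class includes every $n$-period discrete-time policy, on a fixed or adaptively chosen grid. An *alert policy* may abandon a schedule at any stopping time, for example when the running profit reaches a preset level. We prove lower bounds for both classes and construct sell-only policies that match them.

**Practical contributions.** First, the unbounded gain found by MMM is out of reach for any fixed number of reviews. As $q\to1$, the best review policy with $n$ schedules improves on the static optimum by a factor that tends to exactly $n^{1/3}$. Theorem 1 gives, in this limit, a closed form for the whole transition from static to continuous trading.

Second, a single alert already gives an unbounded gain. Each further alert replaces the logarithm in the remaining loss by its own logarithm, for as long as that quantity is large, and no policy does asymptotically better (Theorem 2).

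Third, at every fixed $q\in(0,1)$ the relative loss is of exact order $1/n$ in both classes. Theorem 3 combines the two effects. It determines the required number of schedules up to constant factors, jointly in the accuracy and in $q\ge q_0>0$.

The budget $n$ applies to every path, and we make no claim about budgets in expectation. The limits in Theorems 1 and 2 are approached slowly, so they are not offered as numerical approximations at moderate $q$.

**Mathematical contributions.** MMM augment the state with a quantile level. We use the running cost instead, as do Bäuerle and Ott (2011) and Miller and Yang (2017). Near risk neutrality the problem then becomes one of protecting a cushion that moves as a martingale. Between reviews the trader cannot react, so the standard deviation of each step must be a small multiple of the cushion. This leads to a linear recursion. With alerts, the trader only has to make the next emergency rare enough to pay for it, which leads to the recursion $\alpha\mapsto2\log\alpha$.

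**Organization of paper.** In §2 we define the two policy classes. In §3 we develop the regret bound and the cushion problem. In §4 we derive the sharp asymptotics, and in §5 the number of schedules needed for a given accuracy. Proofs omitted from these sections are in the appendix.

## 2. Problem

Let $W$ be a Brownian motion with augmented natural filtration $(\mathcal F_t)$. For $q\in(0,1)$ put $\varepsilon=1-q$. Let $\lg t=\max\{\log t,1\}$, let $\lg_n$ be its $n$-fold iterate, and define
$$\ell_n=\lg_n(1/\varepsilon),\qquad \ell=\ell_1,\qquad \log^*t=\min\{n\ge1:\lg_nt=1\}.$$
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. When a lower limit $q_0$ for $q$ has been fixed, they may depend on it.

### 2.1. Model

A policy is a progressively measurable selling rate $\pi$. Given $x\ne0$ and $\sigma,\eta>0$, the position and the cost are
$$X_t=x-\int_0^t\pi_u\,du,\qquad C_t=\int_0^t\frac\eta2\pi_u^2\,du-\int_0^t\sigma X_u\,dW_u .$$
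A policy is admissible if $\mathbb E(\int_0^\infty\pi_t^2dt)^2<\infty$ and $\mathbb E\int_0^\infty X_t^2dt<\infty$. These conditions force $X_t\to0$. MMM also bound the position. Our lower bounds do not use that restriction and our constructions only reduce the position, so the theorems hold with or without it.

The objective is $\mathrm{S\text{-}CVaR}_q=q\,\mathrm{CVaR}_q$. By Rockafellar and Uryasev (2002),
$$\mathrm{S\text{-}CVaR}_q[C_\infty]=\min_{y\in\mathbb R}\big\{\mathbb E(y+C_\infty)^+-qy\big\}.\tag{1}$$
We use one result of MMM, their Theorem 5. The infimum of (1) over admissible policies is
$$V=(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}|x|^{4/3}\varphi(q),\tag{2}$$
where $\varphi:[0,1]\to\mathbb R_+$ is continuous, $\varphi^2\varphi''=-q$ on $(0,1)$, and $\varphi(0)=\varphi(1)=0$.

### 2.2. Policies with $n$ Schedules

**Definition 1.** An admissible $\pi$ is an *alert policy with $n$ schedules* if there are stopping times $0=\tau_0\le\dots\le\tau_n=\infty$ and schedules $\pi^0,\dots,\pi^{n-1}$ such that $\pi_t=\pi^j_t$ for $\tau_j\le t<\tau_{j+1}$. Each $\pi^j$ is $\mathcal B(\mathbb R_+)\otimes\mathcal F_{\tau_j}$-measurable and has locally square-integrable paths. It is a *review policy* if, in addition, each $\tau_{j+1}$ is $\mathcal F_{\tau_j}$-measurable.

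A schedule may have any shape, may buy as well as sell, and may depend on the entire price history up to its adoption. Let $V_n^{\rm rev}$ and $V_n^{\rm alert}$ be the infima of (1) over the two classes. For $n=1$ both equal the static optimum $V_1$, and
$$V\le V_n^{\rm alert}\le V_n^{\rm rev}\le V_1 .$$
Ratios of these values are the same for CVaR as for its scaled version.

## 3. Regret and the Cushion Problem

### 3.1. Normalization

By symmetry and a change of the units of shares and time, we may take $x>0$, $\sigma=1$ and $\eta=8$. As in Schied and Schöneborn (2009), it is convenient to work with the squared position. Put
$$S_t=X_t^2,\qquad A_t=4\int_0^t\pi_u^2du,\qquad N_t=-\int_0^tX_u\,dW_u,\qquad v_t=\int_0^tX_u^2du .$$
Then $C=A+N$, and $N$ is an $L^2$-bounded martingale with quadratic variation $v$.

**Scaling.** For $s,y>0$, replace $X_t$ by $\sqrt s\,X_{st/y^2}$ and rescale the Brownian motion accordingly. Up to a time change, this turns $(S,A,N)$ into $(sS,\ s^2y^{-2}A,\ yN)$. We call the result the *$(s,y)$-copy* of the policy. It lies in the same class. Taking $y=s^{2/3}$ shows that all our values are proportional to $x^{4/3}$, so we set $x=1$ unless stated otherwise.

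**Slices.** Since $\dot S=-2X\pi$, the Cauchy–Schwarz inequality gives, over any time interval,
$$(\Delta S)^2\le\Delta A\,\Delta v .\tag{3}$$
A *slice with parameter $w>0$* follows the exponential schedule $2\pi=X/w$ until $S$ has fallen by a prescribed amount $\Delta$. It has $\Delta A=\Delta/w$ and $\Delta v=w\Delta$, so it attains equality in (3). We may specify it by its variance $\Delta v$ instead of $w$. Its duration is known when it starts, and is infinite if it runs to $S=0$.

### 3.2. A Regret Bound

In these units (2) reads $V=\psi(q)$, where $\psi=(9/2)^{1/3}\varphi$ satisfies $\psi^2\psi''=-9q/2$.

**Lemma 1 (Profile).** *The map $-\psi'$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Let $Q$ be its inverse, and put*
$$p(z)=\psi(Q(z)),\qquad f(z)=\max_{0\le q\le1}\{qz+\psi(q)\}=zQ(z)+p(z),\qquad\omega=3Q/p .$$

*(i) We have $f'=Q$, $Q'=2Q/\omega^2$, $p'=-2zp/(3\omega)$ and $\omega'=2/\omega+2z/3>0$.*

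*(ii) On $\mathbb R$, $(1+|z|)^{-1}\lesssim\omega\lesssim(1+z^+)^2$ and $\omega'/\omega\lesssim(1+|z|)^{-1}$.*

*(iii) On any half-line $z\ge-z_0$, with $\rho=1+|z|$ and constants depending on $z_0$,*
$$Q\asymp1,\quad\omega\asymp\rho^2,\quad\omega'\asymp\rho,\quad p\asymp f(z)-z\asymp\rho^{-2},\quad1-Q\asymp\rho^{-3}.$$

*(iv) As $q\to1$, $V^3=\frac{81}4\varepsilon^2(1+O(\varepsilon^{2/3}))$.*

For $s>0$ and $y\in\mathbb R$, write $z=ys^{-2/3}$ and define
$$U(s,y)=s^{2/3}f(z),\qquad w^*(s,y)=s^{1/3}\omega(z).$$
The definitions and Lemma 1(i) give
$$U_y=Q,\qquad U_s=\frac{2Q}{w^*},\qquad U_{yy}=\frac{2Q}{(w^*)^2},\qquad y^+\le U\le y^++s^{2/3}\max\psi.\tag{4}$$

**Lemma 2 (Regret).** *For any admissible policy and any $y$, with $Y=y+C$,*
$$\mathbb EY_\infty^+\ge f(y)+\mathbb E\int_0^\infty\mathbf 1_{\{S_t>0\}}\,U_y(S_t,Y_t)\Big(2\pi_t-\frac{X_t}{w^*(S_t,Y_t)}\Big)^2dt .$$

*Proof.* Fix $\theta>0$. By Itô's formula and (4), the process $U(S_t+\theta,Y_t)$ has drift
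$$-2X\pi U_s+4\pi^2U_y+\tfrac12X^2U_{yy}=U_y(2\pi-X/w^*)^2 .$$
Its martingale part is bounded in $L^2$ because $0\le U_y\le1$. Let $t\to\infty$ pathwise and take expectations. Then let $\theta\downarrow0$, using the last part of (4) and Fatou's lemma. ∎

### 3.3. The Cushion Problem

Since $\mathbb EN_\infty=0$, the expression minimized in (1) equals
$$\varepsilon y+\mathbb EA_\infty+\mathbb E(y+C_\infty)^- .\tag{5}$$
Thus the trader buys a cushion $y$ at unit price $\varepsilon$ and is penalized when gains overshoot it. For either policy class, define
$$G_n(K)=\inf\mathbb E\big[A_\infty+K(1+N_\infty)^-\big],\tag{6}$$
where the infimum is over policies with $n$ schedules.

**Proposition 1 (Reduction).** *Let $K_\pm=\ell^{\pm2}/\varepsilon$. For all sufficiently small $\varepsilon$, the following hold for every $n$ and in either class.*

*(i) If a policy has objective at most $g\in(0,\ell^2/2]$ in (6) with $K=K_+$, then a copy of it has $\mathrm{S\text{-}CVaR}_q$ at most $(27g\varepsilon^2/4)^{1/3}$.*

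*(ii) $V_n^3\ge\frac{27}4(1-1/\ell)\,G_n(K_-)\,\varepsilon^2$.*

By Lemma 1(iv), the ratio $(V_n/V)^3$ is therefore governed by $G_n/3$.

## 4. Optimal Performance near Risk Neutrality

### 4.1. Reviews

**Proposition 2.** *Let $L=\log K$. As $K\to\infty$, uniformly in $n\ge1$,*
$$G_n^{\rm rev}(K)=\Big(1+O\Big(\frac{\log L}L\Big)\Big)\frac3{1-e^{-3n/(2L)}} .$$
*The upper bound is achieved by a sequence of slices that end at deterministic inventory levels.*

The policy makes the standard deviation of each slice about $(2L)^{-1/2}$ times the current cushion. This is the rule of constant proportion portfolio insurance (Black and Perold, 1992). Informally, the cushion is then a geometric Brownian motion observed up to time $n/(2L)$. Impact costs are proportional to its inverse square, whose mean is $e^{3t}$. The best allocation of the order therefore costs $1/\int_0^{n/(2L)}e^{-3t}dt$.

**Theorem 1 (Value of reviews).** *As $q\to1$, uniformly in $n\ge1$,*
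$$\frac{V_n^{\rm rev}}V=\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big)\big(1-e^{-3n/(2\ell)}\big)^{-1/3}.$$

*Proof.* By concavity,
$$\frac{1-e^{-\lambda t}}{1-e^{-t}}\ \text{ lies between $1$ and $\lambda$, for all }\lambda,t>0.\tag{7}$$
Since $\log K_\pm=\ell\pm2\log\ell$, we may replace $L$ by $\ell$ in Proposition 2 at both $K_+$ and $K_-$. The resulting value is $O(\ell)$, so Proposition 1 applies. Divide by the expression in Lemma 1(iv). ∎

For $n=1$ this gives $V_1/V\sim(2\ell/3)^{1/3}$, which is the divergence observed by MMM. For every fixed $n$ it gives $V_1/V_n^{\rm rev}\to n^{1/3}$.

### 4.2. Alerts

**Proposition 3.** *For each $\gamma\in(0,1)$ there is $b>1$ such that, whenever $\lg_nK\ge b$,*
$$(2-\gamma)\lg_nK\le G_n^{\rm alert}(K)\le(2+\gamma)\lg_nK .$$
*The upper bound is achieved by a sequence of slices, each abandoned when the cushion $1+N$ falls to a fixed fraction of its value at the start of that slice.*

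**Theorem 2 (Value of alerts).** *As $\ell_n\to\infty$, with $n$ fixed or varying with $q$,*
$$\frac{V_n^{\rm alert}}V\sim\Big(\frac23\,\ell_n\Big)^{1/3}.$$
*Moreover, for fixed $q_0\in(0,1)$, we have $V_n^{\rm alert}/V\asymp\ell_n^{1/3}$ for all $n\ge1$ and $q\in[q_0,1)$.*

*Proof.* For small $\varepsilon$ we have $|\lg K_\pm-\ell|=2\log\ell$, and $|\lg_nK_\pm-\ell_n|\le1$ for $n\ge2$. The first claim follows from Propositions 1 and 3 and Lemma 1(iv). It implies the second claim whenever $\ell_n\ge b$, for a large absolute constant $b$.

If $\ell_n<b$, we must show that the ratio is bounded. Let $m\le n$ be the first index with $\ell_m<b$. If $m\ge2$, then $b\le\ell_{m-1}<e^b$, so $V_n^{\rm alert}\le V_{m-1}^{\rm alert}\lesssim V$. If $m=1$, then $q\in[q_0,1-e^{-b}]$, where $V_1/V$ is bounded. ∎

Thus $V_1/V_2^{\rm alert}\sim(\ell/\log\ell)^{1/3}$ as $q\to1$. By Theorem 1, one alert is asymptotically worth $\ell/\log\ell$ reviews.

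## 5. Cost Analysis: The Number of Schedules Needed

We now cover moderate risk aversion as well. Fix $q_0\in(0,1)$. For either class, let $n(q,\delta)$ be the least $n$ with $V_n\le(1+\delta)V$.

**Proposition 4 (Tracking error).** *There is $c>0$, depending only on $q_0$, such that $V_n^{\rm alert}\ge(1+c/n)V$ for all $n\ge1$ and $q\in[q_0,1)$.*

**Proposition 5 (Achievability).** *For $q\in[q_0,1)$ and all $\delta$ below a constant depending only on $q_0$,*
$$n^{\rm rev}(q,\delta)\lesssim\frac1\delta+\ell\log\frac1\delta,\qquad n^{\rm alert}(q,\delta)\le\log^*\frac1\varepsilon+O\Big(\frac1\delta\Big).$$

**Theorem 3 (Number of schedules).** *There is $\delta_0>0$ such that, for all $q\in[q_0,1)$ and $0<\delta\le\delta_0$,*
$$n^{\rm rev}(q,\delta)\asymp\frac1\delta+\ell\log\frac1\delta,\qquad n^{\rm alert}(q,\delta)\asymp\frac1\delta+\log^*\frac1{1-q}.$$
*Furthermore,*
$$\log^*\frac1{1-q}-O(1)\le n^{\rm alert}(q,\delta)\le\log^*\frac1{1-q}+O(1/\delta).$$
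*All constants, including $\delta_0$, depend only on $q_0$.*

*Proof.* The upper bounds are Proposition 5. Proposition 4 gives $n\gtrsim1/\delta$ in both classes. If $V_n^{\rm alert}\le2V$, then Theorem 2 gives $\ell_n\lesssim1$, and hence $n\ge\log^*(1/\varepsilon)-O(1)$. This settles alerts.

For reviews, if $\ell$ is bounded or $\delta<\ell^{-2}$, then $\ell\log(1/\delta)\lesssim1/\delta$ and nothing remains to prove. Otherwise, Theorem 1 and the inequality $(1-a)^{-1/3}\ge1+a/3$ show that $n=n^{\rm rev}(q,\delta)$ satisfies
$$e^{-3n/(2\ell)}\lesssim\delta+\frac{\log\ell}\ell\lesssim\delta^{1/4}.$$
For small $\delta_0$ this gives $n\gtrsim\ell\log(1/\delta)$. ∎

In particular, $V_n/V-1\asymp1/n$ in both classes at each fixed $q$, with constants depending on $q$. At a fixed level, event triggering therefore gains at most a constant factor, as in the quadratic problems cited in §1. As $q\to1$ at fixed accuracy, it reduces the number of schedules from order $\log\frac1{1-q}$ to $\log^*\frac1{1-q}+O(1)$.

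## References

Agarwal, A., S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*.

Almgren, R. and N. Chriss (2000). Optimal execution of portfolio transactions. *Journal of Risk* 3(2), 5–39.

Almgren, R. and J. Lorenz (2007). Adaptive arrival price. In *Algorithmic Trading III*, 59–66. Institutional Investor.

Åström, K. J. and B. Bernhardsson (2002). Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE Conference on Decision and Control*.

Bäuerle, N. and J. Ott (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research* 74, 361–379.

Bellani, C., D. Brigo, A. Done and E. Neuman (2018). Static vs adaptive strategies for optimal execution with signals. arXiv:1811.11265.

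Black, F. and A. Perold (1992). Theory of constant proportion portfolio insurance. *Journal of Economic Dynamics and Control* 16, 403–426.

Brigo, D. and C. Piat (2016). Static vs adapted optimal execution strategies in two benchmark trading models. arXiv:1609.05523.

Lorenz, J. and R. Almgren (2011). Mean-variance optimal adaptive execution. *Applied Mathematical Finance* 18(5), 395–422.

Miller, C. W. and I. Yang (2017). Optimal control of conditional value-at-risk in continuous time. *SIAM Journal on Control and Optimization* 55(2), 856–884.

Min, S., C. C. Moallemi and C. Maglaras (2022). Risk-sensitive optimal execution via a conditional value-at-risk objective. arXiv:2201.11962.

Rabi, M., G. V. Moustakides and J. S. Baras (2012). Adaptive sampling for linear state estimation. *SIAM Journal on Control and Optimization* 50(2). arXiv:0904.4358.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

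Schied, A. and T. Schöneborn (2009). Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets. *Finance and Stochastics* 13(2), 181–204.

---

**Organization of appendix.** Appendices A, B and C contain the proofs for §3, §4 and §5. Throughout, $Z$ is standard normal and $T(u)=\mathbb E(1+\sqrt uZ)^-$. The function $T$ is increasing, and the usual Gaussian tail estimates give
$$u^{3/2}e^{-1/(2u)}\lesssim T(u)\le e^{-1/(2u)}\qquad(0<u\le1).\tag{8}$$
We also use the fact that a Brownian motion rises by $a$ before time $v$ with probability at most $e^{-a^2/(2v)}$.

## A. Proofs for §3

**Proof of Lemma 1.** The differential equation shows that $\psi$ is positive, smooth and strictly concave on $(0,1)$. If $\psi'$ were bounded near $0$, we would have $\psi\lesssim q$ and $-\psi''\gtrsim1/q$. This is not integrable, a contradiction. Likewise, a bound on $\psi'$ near $1$ would give $-\psi''\gtrsim(1-q)^{-2}$. Hence $-\psi'$ is onto $\mathbb R$.

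*(i)* We have $Q'=-1/\psi''=2p^2/(9Q)$ and $p'=-zQ'$, and the four identities follow. Since $f\ge0$ and $f'>0$, we have $f>0$. Thus $\omega'=2f/(3Q)>0$.

*(iii) and (iv).* For $z\ge0$, part (i) gives $\omega\ge\omega(0)+z^2/3$. So $1/\omega$ is integrable on $\mathbb R_+$, and $\omega=z^2/3+O(1)$ there. Integrating $Q'=2Q/\omega^2$ from $z$ to $\infty$ gives first $1-Q=O(z^{-3})$ and then
$$1-Q=6z^{-3}(1+O(z^{-2})),\qquad p=3Q/\omega=9z^{-2}(1+O(z^{-2})).$$
Eliminating $z$ proves (iv). The function $f(z)-z=p-z(1-Q)$ is decreasing and asymptotic to $3z^{-2}$, so it is positive. Part (iii) now follows from continuity and positivity on compact sets.

*(ii)* It remains to treat $z<0$. The function $D=\omega'-\omega^2/3$ satisfies $D'=-2D/\omega^2-\frac23\omega\omega'$, which is negative wherever $D\ge0$. If $D(z_1)>0$, it follows that $\omega'\ge D\ge D(z_1)$ on $(-\infty,z_1]$, contradicting $\omega>0$. Hence $\omega'\le\omega^2/3$, and $1/\omega(z)\le1/\omega(0)+|z|/3$ for $z<0$.

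For $z<0$, the inequality $\omega'>0$ also gives $\omega\le\min\{\omega(0),3/|z|\}$. Therefore $\omega'/\omega\le\omega/3\lesssim(1+|z|)^{-1}$. ∎

**Proof of Proposition 1.** We use the identity $\min_{y>0}\{\varepsilon y+g/y^2\}=(27g\varepsilon^2/4)^{1/3}$, with minimizer $y^3=2g/\varepsilon$.

*(i)* Take this $y$ and the $(1,y)$-copy. Since $A\ge0$ and $y^3\le K_+$, the value (5) of the copy is at most
$$\varepsilon y+y^{-2}\,\mathbb E[A_\infty+y^3(1+N_\infty)^-]\le\varepsilon y+g/y^2 .$$

*(ii)* By (8), one slice of variance $1/(2\log K)$ has objective at most $2\log K+1$ in (6). By (i), we need only consider policies with $\mathrm{S\text{-}CVaR}_q\lesssim(\varepsilon^2\ell)^{1/3}$. Let $y$ attain (1) for such a policy. Lemma 2 gives
$$f(y)-qy\lesssim(\varepsilon^2\ell)^{1/3}.$$
If $q\ge Q(0)$ and $y\le0$, the left side is at least $f(0)>0$. So $y>0$ for small $\varepsilon$. Then $f(y)-qy\ge f(y)-y\gtrsim(1+y)^{-2}$, which forces $y^3\ge1/(\varepsilon\ell)$ for small $\varepsilon$.

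With $\lambda=1/\ell$, we have pathwise
$$A+(y+A+N)^-\ge A+\lambda\big((y+N)^--A\big)\ge(1-\lambda)\big[A+\lambda(y+N)^-\big].$$
By scaling, (5) is thus at least $\varepsilon y+(1-\lambda)y^{-2}G_n(\lambda y^3)$. Since $G_n$ is nondecreasing and $\lambda y^3\ge K_-$, the claim follows. ∎

## B. Proofs for §4

For a given policy and a stopping time $\tau$, define
$$J_\tau=\mathbb E\big[A_\infty-A_\tau+K(1+N_\infty)^-\mid\mathcal F_\tau\big].$$
Given $\theta>0$, let $R_t=1+2\theta+N_t$. Jensen's inequality gives
$$J_\tau\ge K\theta\quad\text{on }\{R_\tau\le\theta\}.\tag{9}$$

Suppose that $\tau_{j+1}$ is $\mathcal F_{\tau_j}$-measurable. This holds for every schedule of a review policy and for the last schedule of an alert policy. Then the increments $\Delta S,\Delta A,\Delta v$ over $[\tau_j,\tau_{j+1}]$ are known at time $\tau_j$, and $\Delta N$ is conditionally $\mathcal N(0,\Delta v)$. Put $u=\Delta v/R_{\tau_j}^2$. Since $(1+N)^-\ge R^-$, Jensen's inequality also gives
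$$J_{\tau_j}\ge K\theta\,T(u)\quad\text{on }\{R_{\tau_j}\ge\theta\}.\tag{10}$$

### B.1. Proof of Proposition 2

Let $K$ be large and $\theta=1/L$. In this proof a subscript $j$ on $J,R,S,N$ denotes the value at $\tau_j$.

*Lower bound.* Put
$$h=\frac1{2(L-6\log L)},\qquad\beta_m=h\sum_{i<m}(1+3h)^{-i},$$
so that $\beta_m=h+\beta_{m-1}/(1+3h)$. We show by induction on $m=n-j\in\{1,\dots,n\}$ that
$$J_j\ge\frac{(S_j\wedge1)^2}{\beta_mR_j^2}\quad\text{on }\{R_j\ge\theta/2\}.\tag{11}$$

The right side is at most $4/(h\theta^2)\le8L^3$. If $R_j\le\theta$, then (11) follows from (9). If $R_j>\theta$ and $u>h$, it follows from (10), because $K\theta T(h)\gtrsim L^{7/2}$ by (8).

Now let $R_j>\theta$ and $u\le h$. Write $s=S_j\wedge1$ and $s'=S_{j+1}\wedge1$. By (3),
$$\Delta A\ge\frac{(s-s')^2}{uR_j^2}.$$
When $u=0$ we have $s=s'$ and read the quotient as zero. If $m=1$, then $s'=0$ and (11) follows.

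For $m\ge2$, we use $\frac12[(1+t)^{-2}+(1-t)^{-2}]\ge1+3t^2+5t^4$ for $|t|<1$. For small $u$ it gives
$$\mathbb E\big[(1+\sqrt uZ)^{-2};\ |\sqrt uZ|\le\tfrac12\big]\ge1+3u+15u^2-O(e^{-1/(10u)})\ge1+3u .$$
Conditionally on $\mathcal F_{\tau_j}$, $R_{j+1}$ is distributed as $R_j(1+\sqrt uZ)$, which is at least $\theta/2$ on the indicated event. The induction hypothesis, $J_{j+1}\ge0$, and the Cauchy–Schwarz inequality yield
$$R_j^2J_j\ge\frac{(s-s')^2}u+\frac{(1+3u)s'^2}{\beta_{m-1}}\ge\frac{s^2}{u+\beta_{m-1}/(1+3u)} .$$
The last denominator is convex in $u$. It equals $\beta_{m-1}\le\beta_m$ at $u=0$ and $\beta_m$ at $u=h$, so it is at most $\beta_m$. This proves (11). At $j=0$ we obtain
$$G_n^{\rm rev}(K)\ge\frac1{(1+2\theta)^2\beta_n}.\tag{12}$$

*Upper bound.* It suffices to treat $n\le L^2$. For larger $n$, using only $\lfloor L^2\rfloor$ schedules changes the claimed main term by $O(e^{-L})$. Put
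$$k=\frac{(1-\theta)^2}{2(L+3\log L)},\qquad r=\mathbb E\max\{1+\sqrt kZ,\theta\}^{-2}.$$
Taylor expansion on $\{|\sqrt kZ|\le1/2\}$ gives $r=1+3k+O(k^2)$, since the complement contributes $O(L^2K^{-1/4})$.

Let $D_0=1$. For $j=0,\dots,n-1$, run a slice with variance $kD_j^2$ that reduces $S$ by $\Delta_j=r^{-j}/\sum_{i<n}r^{-i}$. Write its martingale increment as $\sqrt kD_jZ_{j+1}$, and set
$$D_{j+1}=D_j\max\{1+\sqrt kZ_{j+1},\theta\}.$$
The $Z_j$ are independent standard normal variables. Since $D_j\ge\theta^j$ and $\mathbb ED_j^2<\infty$, this is an admissible review policy. Its expected impact cost is
$$\mathbb EA_\infty=\sum_{j<n}\frac{\Delta_j^2r^j}k=\Big(k\sum_{j<n}r^{-j}\Big)^{-1}.\tag{13}$$

To bound the penalty, note that
$$1+N_\infty=D_n-\sum_{j<n}D_j(\theta-1-\sqrt kZ_{j+1})^+.$$
By (8), $\mathbb E(\theta-1-\sqrt kZ)^+\le1/(KL^3)$. Hence $\mathbb ED_j\le(1+1/(KL^3))^n\le2$, and $K\,\mathbb E(1+N_\infty)^-\le2n/L^3\le2/L$.

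Both $h$ and $k$ equal $(1+O(\log L/L))/(2L)$. Summing the geometric series and using (7), both (12) and (13) take the form claimed in the proposition. The main term is at least $3$, so it absorbs the penalty $2/L$. ∎

### B.2. Proof of Proposition 3

Write $L_m=\lg_mK$. For $m\le n$ we have $L_m\ge b$, and $L_m=\log L_{m-1}$ if $m\ge2$. We choose $\lambda,\theta\in(0,1)$ small in terms of $\gamma$, and then $b$ large.

*Upper bound.* Define
$$a_1=2\log K,\qquad a_{m+1}=\frac{2\log a_m}{(1-\lambda)^2}+\frac1{\lambda^2}.$$
We construct policies $P_m$ with $m$ schedules such that $\mathbb EA_\infty\le a_m$ and $\mathbb E(1+N_\infty)^-\le1/K$. By (8), a single slice of variance $1/a_1$ serves as $P_1$.

The policy $P_{m+1}$ starts a slice to zero with variance $(1-\lambda)^2/(2\log a_m)$. If $1+N$ reaches $\lambda$ at a finite time $\tau$, it switches to the $(S_\tau,\lambda)$-copy of $P_m$. The switch has probability at most $1/a_m$, and the copy has expected impact cost at most $a_m/\lambda^2$. Hence $\mathbb EA_\infty\le a_{m+1}$. A penalty can arise only after a switch, so $\mathbb E(1+N_\infty)^-\le\lambda/K$. Both $A_\infty$ and $v_\infty$ are bounded, so the policy is admissible.

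If $2/(1-\lambda)^2<2+\gamma/2$ and $b$ is large, induction gives $a_m\le(2+\gamma/2)L_m$ for $m\le n$. The objective of $P_n$ is therefore at most $a_n+1\le(2+\gamma)L_n$.

*Lower bound.* Fix an alert policy. Let $\zeta$ be the first time that $R=\theta$, and put $\alpha_m=(2-\gamma/2)L_m$. We show by induction on $m=n-j$ that
$$J_{\tau_j}\ge\alpha_m\frac{(S_{\tau_j}\wedge1)^2}{R_{\tau_j}^2}\quad\text{on }\{\tau_j\le\zeta\}.\tag{14}$$
At $j=0$ this gives $G_n^{\rm alert}(K)\ge\alpha_n/(1+2\theta)^2\ge(2-\gamma)L_n$.

Let $m=1$. If $u\le1/\alpha_1$, then (14) follows from (3). Otherwise, (8) and (10) give $J_{\tau_j}\gtrsim\theta K^{\gamma/4}\alpha_1^{-3/2}$, which implies $J_{\tau_j}\ge\alpha_1/\theta^2$ for large $b$.

Let $m\ge2$ and condition on $\mathcal F_{\tau_j}$. Write
$$\alpha=\alpha_{m-1},\qquad s=S_{\tau_j}\wedge1,\qquad r=R_{\tau_j},\qquad\tau=\tau_{j+1}\wedge\zeta .$$
We may assume $s>0$. Apply the induction hypothesis on $\{\tau_{j+1}\le\zeta\}$. On the complement use (9), noting that $K\theta\ge\alpha/\theta^2$. This gives
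$$J_{\tau_j}\ge\mathbb E\Gamma,\qquad\Gamma=A_\tau-A_{\tau_j}+\alpha\frac{(S_\tau\wedge1)^2}{R_\tau^2}\ge0 .$$

Let hats denote the processes obtained by following $\pi^j$ forever. Let $t^*$ be the first time after $\tau_j$ at which either $\hat S=\lambda s$ or the variance accumulated since $\tau_j$ reaches
$$v^*=\frac{(1+\lambda)r^2}{2\log\alpha}.$$
This time is known at $\tau_j$. It is finite, because variance accumulates at rate at least $\lambda s$ until then. The process $\hat R$ is a Brownian motion on a conditionally deterministic clock. Observe that
$$\Gamma\ge\frac{\alpha\lambda^2s^2}{4r^2}\quad\text{if }\tau\le t^*\text{ and }R_\tau\le2r.\tag{15}$$

*Case 1: $\hat S_{t^*}=\lambda s$.* With probability at least $1-\alpha^{-1/(1+\lambda)}$, the process $\hat R$ stays below $2r$ until $t^*$. On this event either (15) applies or $\tau>t^*$. In the latter case (3) gives $\Gamma\ge(1-\lambda)^2s^2/v^*$. Thus
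$$\mathbb E\Gamma\ge\big(1-\alpha^{-1/(1+\lambda)}\big)\min\Big\{\frac{\alpha\lambda^2}4,\ \frac{2(1-\lambda)^2}{1+\lambda}\log\alpha\Big\}\frac{s^2}{r^2}.$$

*Case 2: the variance reaches $v^*$ at $t^*$.* Consider the event that $\hat R$ leaves $(0,2r)$ by time $t^*$ and first does so through $0$. By symmetry, its probability is at least
$$\mathbb P(Z\ge r/\sqrt{v^*})\gtrsim\alpha^{-1/(1+\lambda)}(\log\alpha)^{-1/2}.$$
On this event $\hat R$ visits $\theta$ before leaving the interval. So $\tau$ precedes the exit, and (15) applies. Hence
$$\mathbb E\Gamma\gtrsim\lambda^2\alpha^{\lambda/(1+\lambda)}(\log\alpha)^{-1/2}\,\frac{s^2}{r^2}.$$

For small $\lambda$ and large $b$, both cases give $\mathbb E\Gamma\ge(2-\gamma/2)(\log\alpha)s^2/r^2$. Since $\log\alpha\ge L_m$, this proves (14). ∎

## C. Proofs for §5

For $q\ge q_0$, Lemma 1 gives $V\asymp\varepsilon^{2/3}$.

### C.1. Proof of Proposition 4

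*Localization.* We may restrict attention to alert policies with $\mathrm{S\text{-}CVaR}_q\le2V$. Let $y$ attain (1), and put $\rho=1+|y|$. Lemma 2 gives $y^+-qy\le f(y)-qy\le2V$. So $y$ is bounded below by a constant, and $\rho\lesssim\varepsilon^{-1/3}$. In particular, $\rho^{-2}\gtrsim V$.

Write the policy as the $(1,\rho)$-copy of another policy. From now on, $\pi,X,S,A,N$ refer to that other policy. The shifted cost of the original policy is then $y+\rho\Xi$, where $\Xi=N+\rho^{-3}A$. On the box $[\frac12,2]\times[-\frac12,\frac12]$, define
$$g(s,\xi)=\rho^2/w^*(s,y+\rho\xi).$$
On this box the argument $z=(y+\rho\xi)s^{-2/3}$ is bounded below, and $1+|z|\asymp\rho$. Lemma 1(iii) therefore gives
$$Q(z)\gtrsim1,\qquad0<g\lesssim1,\qquad-\partial_\xi g\gtrsim1.\tag{16}$$

Let $\zeta$ be the first time that $(S,\Xi)$ reaches the boundary of the box, and put
$$\Lambda=\int_0^\zeta\big(2\pi_t-X_tg(S_t,\Xi_t)\big)^2dt .$$
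Since $f(y)-qy\ge V$, Lemma 2 shows that the original policy satisfies
$$\mathrm{S\text{-}CVaR}_q-V\gtrsim\rho^{-2}\,\mathbb E\Lambda\gtrsim V\,\mathbb E\Lambda .$$
It remains to prove $\mathbb E\Lambda\gtrsim1/n$.

*The exit time.* Let $t_0\le1/128$ be a small constant. Suppose that $\zeta\le t_0$ and $\Lambda\le t_0$. Then $A_\zeta\lesssim t_0$ by (16), and $|S_\zeta-1|\lesssim t_0$ by (3). For small $t_0$ this forces $|\Xi_\zeta|=1/2$ and $|N_\zeta|\ge1/4$. By Chebyshev's inequality, this event has probability at most $16\,\mathbb EN_{\zeta\wedge t_0}^2\le32t_0\le1/4$.

If $\mathbb P(\Lambda>t_0)\ge1/4$, we are done. We may therefore assume $\mathbb P(\zeta>t_0)\ge1/2$.

*Error on short intervals.* Divide $[0,t_0)$ into $8n$ intervals of length $h=t_0/(8n)$. For one such interval $I=[t,t+h)$, let hats denote the processes obtained by keeping the schedule in force at time $t$. The paths of $\hat\pi,\hat X,\hat A$ on $I$ are $\mathcal F_t$-measurable. So is the event $H_I$ that $\hat X\in[2^{-1/2},2^{1/2}]$ throughout $I$.

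On $H_I$ and for $u\in I$, let $\xi_u$ minimize $|2\hat\pi_u-\hat X_ug(\hat S_u,\xi)|$ over $|\xi|\le1/2$. By (16),
$$|2\hat\pi_u-\hat X_ug(\hat S_u,\xi)|\gtrsim|\xi-\xi_u|\qquad(|\xi|\le\tfrac12).\tag{17}$$
Given $\mathcal F_t$, on $H_I$, the variable $Z_I=\int_I(\hat\Xi_u-\xi_u)\,du$ is Gaussian with variance
$$\int_I(t+h-u)^2\hat X_u^2\,du\ge h^3/6 .$$
Hence $\mathbb P(H_I,\ |Z_I|\le ch^{3/2})\le1/8$ for a small absolute constant $c$.

Call $I$ *good* if $\zeta>t_0$, no revision occurs in the interior of $I$, and $|Z_I|>ch^{3/2}$. The first two conditions imply $H_I$, and they make the hatted and actual processes agree on $I$. At least $7n$ intervals contain no revision. The expected number of good intervals is therefore at least $7n/2-n$.

By (17) and the Cauchy–Schwarz inequality, each good interval contributes at least a constant times $Z_I^2/h\gtrsim h^2$ to $\Lambda$. Thus $\mathbb E\Lambda\gtrsim nh^2\gtrsim1/n$. ∎

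### C.2. Proof of Proposition 5

We start from a policy of §4 that is optimal up to a constant factor, and improve it by placing slices in front of it. The error is measured by
$$F(s,y)=s^{2/3}p(z^+)\asymp s^{2/3}(1+z^+)^{-2},\qquad z=ys^{-2/3}.$$
Say that a class has the *guarantee* $(n,d,\mu)$ if, for every $s>0$ and $y\in\mathbb R$, it contains a sell-only policy with $n$ schedules and $S_0=s$ such that
$$\mathbb E(y+C_\infty)^+\le\mu\,(U+dF)(s,y).$$
We require the policy to depend measurably on $(s,y)$. We also require $\mathbb E[A_\infty^2+v_\infty]/(s^{2/3}+|y|)^2$ to be bounded in $(s,y)$. This last condition serves only to keep concatenated policies admissible.

**Lemma 3 (Starting policy).** *There is an absolute constant $d_0$ such that, for large $K$, each class has a guarantee $(n_0,d_0,\mu_0)$ with $1\le\mu_0\le1+O(1/K)$. For reviews $n_0=\lceil\log K\rceil$, and for alerts $n_0\le\log^*K$.*

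*Proof.* For reviews, use the policy of Proposition 2. For alerts, use that of Proposition 3 with $\gamma=1/2$ and the largest $n_0$ such that $\lg_{n_0}K\ge b$. Then $\lg_{n_0}K<e^b$. In both cases the objective (6) is at most an absolute constant $g_0$.

At the state $(s,y)$, use the $(s,r)$-copy with $r=\max\{y,s^{2/3}\}$. It satisfies the moment condition, as well as
$$\mathbb EA_\infty\le g_0s^2/r^2,\qquad\mathbb E(r+N_\infty)^-\le g_0r/K .$$
If $y\ge s^{2/3}$, then $\mathbb E(y+C_\infty)^+\le(1+g_0/K)y+g_0s^2/y^2$, where $y\le U$ and $s^2/y^2\lesssim F$.

If $y<s^{2/3}$, then $\mathbb EN_\infty^+=\mathbb EN_\infty^-\le(1+g_0)r$. Hence $\mathbb E(y+C_\infty)^+\le y^++O(s^{2/3})$, where $y^+\le U$ and $s^{2/3}\lesssim F$. ∎

**Lemma 4 (One more slice).** *There are absolute constants $u_0,c_1,c_2>0$ with the following property. Suppose that a class has the guarantee $(n,d,\mu)$, where $n\ge n_0$, $0<d\le d_0$ and $\mu\ge\mu_0$. For $0<u\le u_0$, it then has the guarantee*
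$$\big(n+1,\ (1-c_1u)d+c_2u^2,\ \mu'\big).$$
*Here $\mu'=\mu$ for alerts, and $\mu'=\mu(1+c_2e^{-c_1/u})$ for reviews.*

*Proof.* By scaling, take $s=1$. Put $\rho=1+|y|$, $U_0=U(1,y)$ and $F_0=F(1,y)$. Start a slice from $S=1$ to $S=1-u$ with parameter $w=\omega(y)$. On the clock $t=1-S$, the shifted cost $Y=y+C$ is
$$Y_t=y+t/w+\sqrt w\,B_t$$
for a Brownian motion $B$. The generator of $(S,Y)$ is $\mathcal L=-\partial_s+w^{-1}\partial_y+\frac w2\partial_{yy}$.

By Lemma 1(ii), the process $\Xi=(Y-y)/\rho$ has drift and variance rate bounded by absolute constants. In particular, adding this slice preserves the moment condition. Let $\zeta$ be the first time that $|\Xi|=\kappa$, where $\kappa$ is a small absolute constant. Choose $u_0\le\kappa$ so small that, for an absolute $c>0$,
$$u/w\le\kappa\rho/2,\qquad\mathbb P(\zeta<u)\le2e^{-c/u}\le\tfrac12 .\tag{18}$$

For $t\le\zeta\wedge u$, the variable $z_t=Y_tS_t^{-2/3}$ satisfies $|z_t-y|\lesssim\rho(|\Xi_t|+t)$. For small $\kappa$ this gives $|z_t-y|\le\rho/2$. Lemma 1(ii) and the estimate for $F$ then give
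$$|\log(w^*(S_t,Y_t)/w)|\lesssim|\Xi_t|+t,\qquad F(S_t,Y_t)\asymp F_0 .\tag{19}$$

*Drift of $U$.* Since $p$ is maximal at $0$, we have $U_s=\frac23s^{-1/3}p(z)\le F/s$. By (4) and (19),
$$\mathcal LU=\frac{U_s}2\Big(\frac{w^*}w+\frac w{w^*}-2\Big)\lesssim F_0(\Xi_t^2+t^2).$$

*Drift of $F$.* For $z<0$ we have $\mathcal LF=-\frac23F/s$. For $z>0$, Lemma 1(i) gives
$$\frac sF\,\mathcal LF=-\frac23-\frac{4z^2}{9\omega}-\frac{w^*}w\cdot\frac{2z}{3\omega^2}+\frac w{w^*}\Big(\frac{4z^2}{9\omega}-\frac13+\frac{2z}{3\omega^2}\Big).$$
This equals $-1$ when $w=w^*$, and both $z^2/\omega$ and $z/\omega^2$ are bounded on $z>0$. For small $\kappa$, (19) therefore gives $\mathcal LF\le-F/(2s)$ up to time $\zeta\wedge u$.

The function $F$ is continuously differentiable, and has locally bounded second derivatives off the line $y=0$, where $Y$ spends zero time. So Itô's formula applies. We have $\mathbb E(\zeta\wedge u)\ge u/2$ and $\mathbb E\Xi_t^2\lesssim t$. Hence, for an absolute $c'>0$,
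$$\mathbb E(U+dF)(S_{\zeta\wedge u},Y_{\zeta\wedge u})\le U_0+\big((1-c'u)d+O(u^2)\big)F_0.\tag{20}$$

*Alerts.* If $\zeta\ge u$, finish the slice and continue with the assumed policy. Otherwise, switch at $\zeta$ to the policy of Lemma 3. At most $n+1$ schedules are used. The resulting value of $\mathbb EY_\infty^+$ is at most $\mu$ times the sum of the right side of (20) and
$$d_0\,\mathbb E[F(S_\zeta,Y_\zeta);\zeta<u]\lesssim e^{-c/u}F_0\lesssim u^2F_0 .$$

*Reviews.* Always finish the slice, and then continue with the assumed policy. Since $U+dF\ge0$, the term to be added to (20) is now at most $\mathbb E[(U+dF)(1-u,Y_u);\zeta<u]$.

By (4), the integrand is at most $Y_u^++O(1)$. By (18) and the bound $w\lesssim(1+y^+)^2$, its $L^2$ norm is $O(1+y^+)$. Moreover, $1+y^+\lesssim U_0+F_0$. The Cauchy–Schwarz inequality bounds the added term by $O(e^{-c/(2u)})(U_0+F_0)$. The part involving $F_0$ is $O(u^2)F_0$, and the part involving $U_0$ is absorbed into $\mu'$. ∎

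**Proof of Proposition 5.** Put $K=1/(\varepsilon\delta)$ and start from Lemma 3. Set $\bar u=u_0$ for alerts and $\bar u=c_1/(3\log K)$ for reviews. The latter is at most $u_0$ when $\delta$ is small. Apply Lemma 4 repeatedly with
$$u=\min\{\bar u,\ c_1d/(2c_2)\}$$
until $d\le\delta$.

Each application multiplies $d$ by at most $1-c_1u/2$. When $u=\bar u$, it decreases $\log d$ by at least $c_1\bar u/2$. Otherwise, it increases $1/d$ by at least $c_1^2/(4c_2)$. The number of applications is therefore
$$m\lesssim\bar u^{-1}\log(1/\delta)+1/\delta .$$
In both classes $m\lesssim K$, and each application multiplies $\mu$ by at most $1+c_2K^{-3}$. The final guarantee thus has $d\le\delta$ and $\mu=1+O(1/K)$.

Use this guarantee at $s=1$ and $y=-\psi'(q)$. There $U-qy=V$. Since $q\ge q_0$, Lemma 1(iii) gives $F\lesssim p(y)=V$ and $U\lesssim\varepsilon^{-1/3}\lesssim V/\varepsilon$. By (1),
$$V_{n_0+m}\le\mu(U+\delta F)-qy\le(1+O(\delta))V .$$

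For reviews,
$$n_0+m\lesssim\log K\log(1/\delta)+1/\delta\lesssim\ell\log(1/\delta)+1/\delta .$$

For alerts, $n_0+m\le\log^*K+O(1/\delta)$. If $\delta\ge\varepsilon$, then $K\le\varepsilon^{-2}\le e^{1/\varepsilon}$, so $\log^*K\le\log^*(1/\varepsilon)+1$. If $\delta<\varepsilon$, then $K\le\delta^{-2}$, so $\log^*K\lesssim1/\delta$.

Replacing $\delta$ by a small constant multiple of itself completes the proof. ∎
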